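# Failure and Bias Exponents in Distribution-Calibrated Risk Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution-calibrated risk of a hierarchical classifier has an unbiased estimator based on waiting times. On a sample of size $m$ this estimator can fail, and failure makes it biased. Dekel (2009) bounds both effects by roughly $e^{-m\beta}$, where $\beta$ is the probability of the rarest predicted label. We determine how far the two exponents can be improved, on any tree taxonomy with at least two leaves. Among unbiased estimators with finite variance, the original failure exponent is optimal for every distribution and classifier. If $\beta$ is known in advance, the worst-case exponent can be exactly doubled. The bias behaves differently. We consider fixed-sample estimators whose size is subexponential in $m$, and let $m\to\infty$ and then $\beta\to0$. The best constant $c$ in a worst-case bias of $e^{-cm\beta}$ is then $2$ when $\beta$ is unknown, and $\pi^2/2$ when it is known. The last constant is achieved by a new explicit estimator with range $O(\log m)$.

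## 1 Introduction

In hierarchical classification, labels are arranged in a tree and a mistake is charged according to the distance between the predicted label and the true one. Dekel [4] proposed to measure this distance in units of information, using the label distribution itself. The resulting risk involves logarithms of unknown probabilities, so no statistic of a fixed number of examples is unbiased for it. His remedy, which builds on [10], is a *geometric-type* estimator. It takes a predicted label, waits until that label occurs in the data, and returns a harmonic number of the waiting time.

Waiting is risky when the sample is finite. If the classifier predicts a label of probability $\beta$, a sample of size $m$ misses that label with probability about $e^{-m\beta}$, and the estimator *fails*. Theorem 2 of [4] bounds the probability of failure by $e^{-(m-1)\beta}$. Theorem 3 of [4] bounds the resulting downward bias by $(m-1)e^{-(m-1)\beta}/\beta^2$. The bias deserves separate attention because it is the one part of the error that survives averaging over many samples.

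It is tempting to think that $e^{-m\beta}$ is a barrier, since a sample that misses a label says almost nothing about the logarithm of its probability. However, an estimator can compensate for such samples by its behavior on other samples. We ask how much can be gained in this way. The answer depends on whether the estimator is told $\beta$, or must work for all small $\beta$ at once.

| | $\beta$ unknown | $\beta$ known |
|---|---|---|
| Failure probability (unbiased, finite variance) | $1$ | $2$ |
| Bias from $m$ examples (subexponential size) | $2$ | $\pi^2/2$ |

Table 1: The supremum of the constants $c$ for which a worst-case decay of $e^{-cm\beta}$ is achievable, as $m\to\infty$ and then $\beta\to0$. The bounds of [4] correspond to $c=1$.

We prove matching upper and lower bounds for all four entries. In the first row, the exponents are exact for every $\beta$, and the lower bound holds separately for every distribution and classifier. Our main result is the entry $\pi^2/2\approx4.93$.

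Unbiased estimation of $\log p$ by waiting times goes back to DeGroot [3], and is used today for simulated likelihoods [15] and log odds [8]. Optimality results in this line of work concern the variance and the mean sample size, whereas we study the tail of the sample size under arbitrary stopping rules. Our upper bound in the first row uses the standard device of randomized truncation [7, 13]. Our lower bound sharpens an idea of Nacu and Peres [11], who showed that exponential tails force the function simulated by a Bernoulli factory to be analytic.

For the second row, the closest earlier work is by Grassberger [6] and Schürmann [14]. They reduce the bias of entropy estimates with an alternating correction, which yields the constant $2$. That construction is theirs. We prove that it is optimal when $\beta$ is unknown, and we improve on it when $\beta$ is known. Wu and Yang [16, 17] trade bias for variance using polynomial approximation. For the related problem of support size, they determine the error exponent at large sample sizes up to a constant factor. Complex-analytic bounds on estimators of bounded size also appear in population recovery [9, 12]. We know of no earlier result that identifies the constant $\pi^2/2$.

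Sec. 2 fixes the definitions and Sec. 3 settles the failure exponent. In Sec. 4 we construct estimators with small bias, and in Sec. 5 we show that their constants cannot be improved. Sec. 6 discusses what remains open.

## 2 Problem Setting

We follow the notation of [4]. A taxonomy is a finite rooted tree of labels, and we assume that it has at least two leaves. Let $\tau(u)$ be the subtree rooted at $u$, and let $\lambda(u,y)$ be the lowest common ancestor of $u$ and $y$. Examples $(X,Y)$ are drawn independently from a distribution $\mathcal D$, where $Y$ is a leaf. Let $p(u)=\Pr(Y\in\tau(u))$, which is assumed to be positive for all $u$. The calibrated loss is
$$\ell(u,y)=2\log p(\lambda(u,y))-\log p(u)-\log p(y).$$

A classifier $f$ maps instances to labels. Write $U=f(X)$ and $\Lambda=\lambda(U,Y)$. As in [4], we drop the term that does not depend on $f$ and estimate the augmented risk
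$$\bar{\mathcal R}(f)=\mathbb E\big[2\log p(\Lambda)-\log p(U)\big].$$
Let $\beta(f)$ be the smallest $p(u)$ among labels $u$ with $\Pr(U=u)>0$. It depends on the *pair* $(\mathcal D,f)$. Note that $p(\Lambda)\ge p(U)\ge\beta(f)$. Finally, $h_n=\sum_{k=1}^n1/k$.

Estimators know the taxonomy and $f$, and may use independent randomness. A *sequential estimator* reads examples up to a stopping time $N$ and outputs a number $L$. It fails on a sample of size $m$ if $N>m$. For $\beta\in[0,1)$, we call it *$\beta$-valid* if, on every pair with $\beta(f)>\beta$, it stops almost surely, has finite variance, and satisfies $\mathbb E[L]=\bar{\mathcal R}(f)$. The estimator of [4] is $0$-valid.

A *fixed-sample estimator* is a sequence $(L_m)$, where $L_m$ reads $m$ examples. Its worst-case bias and its *bias exponent* are
$$b_m(\beta)=\sup_{(\mathcal D,f):\,\beta(f)\ge\beta}\big|\mathbb E[L_m]-\bar{\mathcal R}(f)\big|,\qquad \gamma(\beta)=\liminf_{m\to\infty}\frac1m\log\frac1{b_m(\beta)}.$$
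We call it *tame* if $\mathbb E|L_m|\le M_m$ on all pairs, for some $M_m\ge1$ with $\log M_m=o(m)$. This is the meaning of "subexponential size". On a sample of size $m$, any output of the single waiting-time estimator of [4] is $O(\log m)$, far below this limit.

All of our lower bounds use one-parameter families of the following form. Given $\mathcal D$ and a label $u$ with $p(u)<1$, define for $x\in(0,1)$
$$\mathcal D_x=x\,\mathcal D(\,\cdot\mid Y\in\tau(u))+(1-x)\,\mathcal D(\,\cdot\mid Y\notin\tau(u)).\tag{1}$$
We write $\mathbb E_x$ for expectation under $\mathcal D_x$. The likelihood ratio between two members of this family depends only on how many labels fall inside and outside $\tau(u)$.

## 3 The Failure Exponent

**Theorem 1.** *Let $\beta\in[0,1)$.*

*(a) There is a $\beta$-valid estimator with $\Pr(N>m)\le(1-\beta)^m(1-\beta(f))^{m-1}$ for all pairs and all $m\ge1$.*

*(b) For every $\beta$-valid estimator and every pair with $\beta<\beta(f)<1$,*
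$$\limsup_{m\to\infty}\frac1m\log\Pr(N>m)\ \ge\ \log\big((1-\beta)(1-\beta(f))\big).$$

With $\beta=0$, the theorem says that no $0$-valid estimator has a better failure exponent than that of [4], on any pair. With $\beta>0$, the worst case is approached as $\beta(f)\downarrow\beta$, and the optimal exponent is $2\log\frac1{1-\beta}$.

*Proof.* (a) Read one example and compute $U$ and $\Lambda$. Let $A$ be the number of subsequent examples that precede the first label in $\tau(U)$. Define $B\le A$ in the same way for $\tau(\Lambda)$. Draw $J$ independently with $\Pr(J\ge j)=(1-\beta)^j$, and output
$$L=\sum_{j\ge1}\frac{1\{J\ge j\}}{j(1-\beta)^j}\Big(1\{A\ge j\}-2\cdot1\{B\ge j\}\Big).$$
This requires $N=1+\min(A+1,J)$ examples, which gives the tail bound. The $j$'th term has $L^2$ norm at most $3\big(\frac{1-\beta(f)}{1-\beta}\big)^{j/2}$, so the series converges in $L^2$ when $\beta(f)>\beta$. Unbiasedness follows from $\sum_j(1-p)^j/j=\log(1/p)$.

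(b) Put $p_0=\beta(f)$. Take a predicted label of probability $p_0$, and let $u$ be its highest ancestor with the same probability. Consider the family (1), in which $\mathcal D_{p_0}=\mathcal D$.

The set of predicted labels does not depend on $x$. Predicted labels in $\tau(u)$ have probability exactly $x$ under $\mathcal D_x$, and ancestors of $u$ have probability at least $x$. When $x\le p_0$, the remaining labels are no less likely than under $\mathcal D$. Hence $\beta(f)=x$ under $\mathcal D_x$ for all $x\le p_0$.

The probability of a label in $\tau(u)$ is proportional to $x$. The probability of any other label is affine in $x$ and positive on $[0,1)$. Also, $\Lambda\in\tau(u)$ if and only if both $U$ and $Y$ are in $\tau(u)$. The augmented risk under $\mathcal D_x$ therefore has the form
$$R(x)=\big((1-x)\alpha_0-x\alpha_1\big)\log(1/x)+\chi(x).$$
Here $\chi$ is analytic in a neighborhood of $[0,1)$, and $\alpha_0,\alpha_1$ are the conditional probabilities of $U\in\tau(u)$ given $Y\notin\tau(u)$ and given $Y\in\tau(u)$, respectively. They are not both zero, so either $R$ or $R'$ is unbounded as $x\downarrow0$.

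Suppose that (b) is false. Then we can choose $x\in(\beta,p_0)$ and $\eta>0$ such that
$$\mathbb E_{p_0}[t^N]<\infty\qquad\text{for}\quad t=\frac{(1+\eta)^2}{(1-x)(1-p_0)}.$$
Let $K$ be the number of labels in $\tau(u)$ among the $N$ examples read, and define
$$\Phi(z)=\mathbb E_x\Big[L\Big(\frac zx\Big)^{K}\Big(\frac{1-z}{1-x}\Big)^{N-K}\Big],\qquad z\in\Omega=\{z\in\mathbb C:\ |z|<\sqrt{xp_0},\ |1-z|<1+\eta\}.$$
On $\Omega$, the factor multiplying $L$ is bounded in modulus by
$$Z=\Big(\frac{p_0}{x}\Big)^{K/2}\Big(\frac{1+\eta}{1-x}\Big)^{N-K}.$$
A change of measure gives $\mathbb E_x[Z^2]=\mathbb E_{p_0}[t^{N-K}]<\infty$. Since $\mathbb E_x[L^2]<\infty$, the product $|L|Z$ is integrable. Thus $\Phi$ is analytic on $\Omega$, an open set that contains $[0,\sqrt{xp_0})$.

For real $z\in(x,\sqrt{xp_0})$, a change of measure and unbiasedness give $\Phi(z)=\mathbb E_z[L]=R(z)$. By the identity theorem, $\Phi=R$ on $(0,\sqrt{xp_0})$. This is impossible, because $\Phi$ and $\Phi'$ are bounded near $0$. $\square$

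The variance requirement is essential. In (a), we can replace $(1-\beta)^j$ by any positive nonincreasing sequence of probabilities. The estimator remains integrable and unbiased, and its tail is as thin as we like.

## 4 Decreasing the Bias of the Estimator

We now fix the sample size and accept a small bias. The first step is to reduce the design of an estimator to the choice of a polynomial that equals $1$ at the origin and is small on $[\beta,1]$.

Let $n=m-1\ge1$. Given real numbers $a_0=1,a_1,\dots,a_n$, define
$$\phi(s)=\sum_{k=0}^na_k\binom nks^k(1-s)^{n-k},\qquad G(c)=\sum_{k=c+1}^n\frac{1-a_k}{k}.$$
Let $U_i,\Lambda_i$ be computed from example $i$, and let $C_i(u)$ be the number of examples other than $i$ whose label is in $\tau(u)$. Our estimator is
$$L_m=\frac1m\sum_{i=1}^m\Big(G\big(C_i(U_i)\big)-2G\big(C_i(\Lambda_i)\big)\Big).\tag{2}$$

**Lemma 2.** *The estimator (2) satisfies $b_m(\beta)\le3\log(1/\beta)\max_{s\in[\beta,1]}|\phi(s)|$.*

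*Suppose also that $|a_k|\le2(1-\eta)^k$ for all $k$, where $\eta\in(0,1)$. Then $|L_m|\le9h_n$, and*
$$\mathbb E\big[(L_m-\bar{\mathcal R}(f))^2\big]\le\frac{400}{n\beta(f)}\qquad\text{whenever } n\beta(f)\ge\eta^{-2}.$$

*Proof.* Let $C\sim\mathrm{Bin}(n,p)$. For $1\le k\le n$ we have $\Pr(C<k)=k\int_p^1\binom nks^{k-1}(1-s)^{n-k}ds$. Since $a_0=1$, it follows that
$$\mathbb E[G(C)]=\int_p^1\frac{1-\phi(s)}s\,ds=\log\frac1p-\int_p^1\frac{\phi(s)}s\,ds.\tag{3}$$
Given example $i$, each count $C_i(u)$ is $\mathrm{Bin}(n,p(u))$. This proves the bias bound. The range bound follows from $|G|\le3h_n$.

For the last claim, write $G(C)=(h_n-h_C)-\sum_{k>C}a_k/k$ and recall that
$$\mathbb E\big[(C+1)^{-2}\big]\le\frac{2}{(n+1)(n+2)p^2}.$$
Applying (3) with $a_1=\dots=a_n=0$ shows that $h_n-h_C$ estimates $\log(1/p)$ with bias at most $1/(np)$. The Efron–Stein inequality, together with the display above for $n-1$ trials, bounds its variance by $2/(np)$. The remaining sum is at most $2/(\eta(C+1))$ in absolute value, so its $L^2$ norm is at most $3/(\eta np)$. When $np\ge\eta^{-2}$, these bounds add up to
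$$\|G(C)-\log(1/p)\|_2\le6/\sqrt{np}.$$
By the triangle inequality, $L_m$ is within $18/\sqrt{n\beta(f)}$, in $L^2$, of the average of the variables $2\log p(\Lambda_i)-\log p(U_i)$. These are independent, have mean $\bar{\mathcal R}(f)$, and are bounded in absolute value by $\log(1/\beta(f))\le\beta(f)^{-1/2}$. The total $L^2$ error is therefore at most $19/\sqrt{n\beta(f)}$. $\square$

The choice $a_1=\dots=a_n=0$ gives $\phi(s)=(1-s)^n$, the probability of missing a label, and recovers the rate of [4]. The alternating correction of [6, 14] nearly doubles this rate.

**Theorem 3.** *Fix $\eta\in(0,1)$ and use (2) with $a_k=(\eta-1)^k$. This estimator is tame and does not depend on $\beta$. For all $\beta\le\eta/2$,*
$$b_m(\beta)\le3\log(1/\beta)\,e^{-(2-\eta)(m-1)\beta}.$$

*Proof.* Here $\phi(s)=(1-(2-\eta)s)^n$. On $[\beta,1]$, the base is at most $\max\{1-(2-\eta)\beta,\,1-\eta\}=1-(2-\eta)\beta$ in absolute value. Apply Lemma 2. $\square$

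To go further, we allow *complex* geometric sequences and mix them. If $H$ is Poisson with mean $x$, then
$$\mathbb E\big[(1-1/\zeta)^H\big]=e^{-x/\zeta}.$$
The sequence $(1-1/\zeta)^k$ has modulus one exactly when $\operatorname{Re}\zeta=1/2$, and the point $\zeta=1/2$ gives the alternating sequence. We average along this line with a phase chosen so that the average cancels for all large $x$. The phase plays the role of a quenching function in Carleman's formula [1].

**Lemma 4.** *For every $\mu>0$ there are real numbers $c_0=1,c_1,c_2,\dots$ with $|c_k|\le2$ such that*
$$\Big|\sum_{k\ge0}c_k\,e^{-x}\frac{x^k}{k!}\Big|\le2\exp\Big(-\frac{\pi^2}2\mu+5\mu^{2/3}\Big)\qquad\text{for all }x\ge\mu.$$

*Proof.* Let $\delta=\mu^{-1/3}/6$ and define
$$Q(\zeta)=\exp\Big(\mu\big[\pi\cot(\pi\zeta)+\pi^2(\zeta-\tfrac12)\big]\Big),\qquad V(\zeta)=\frac1{\sqrt{2\pi}\,\delta}\exp\frac{(\zeta-\frac12)^2}{2\delta^2}.$$
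On the line $\zeta=\frac12+it$, the function $V$ is the $\mathcal N(0,\delta^2)$ density in $t$, and
$$Q(\zeta)=\exp\big(i\pi\mu(\pi t-\tanh\pi t)\big).$$
Set
$$d_k=\int_{\mathbb R}Q(\zeta)V(\zeta)(1-1/\zeta)^k\,dt,\qquad\zeta=\tfrac12+it.$$
Replacing $t$ by $-t$ conjugates the integrand, so $d_k$ is real. Clearly $|d_k|\le1$. Using $|y-\tanh y|\le|y|^3/3$, $\cos y\ge1-y^2/2$, and the sixth Gaussian moment $15\delta^6$, we get
$$d_0\ge1-\frac{15\pi^8}{18}\mu^2\delta^6>\frac12.$$
Put $c_k=d_k/d_0$. It remains to bound
$$\psi(x)=\sum_kd_k\,e^{-x}\frac{x^k}{k!}=\int_{\mathbb R}Q(\zeta)e^{-x/\zeta}V(\zeta)\,dt,\qquad\zeta=\tfrac12+it.$$

Consider the strip $0\le\operatorname{Re}\zeta\le\frac12$ with the origin removed. There, $\pi\cot(\pi\zeta)-1/\zeta$ is bounded and $\operatorname{Re}(1/\zeta)\ge0$. For $x\ge\mu$, the function
$$Q(\zeta)e^{-x/\zeta}=\exp\Big(\mu\big[\pi\cot(\pi\zeta)-1/\zeta+\pi^2(\zeta-\tfrac12)\big]\Big)\,e^{-(x-\mu)/\zeta}$$
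is therefore bounded and analytic on this set. Since $V$ has Gaussian decay, Cauchy's theorem and dominated convergence let us move the line of integration to $\zeta=it$.

On that line, $\cot(\pi\zeta)$ and $1/\zeta$ are purely imaginary, so $|Q(\zeta)e^{-x/\zeta}|=e^{-\pi^2\mu/2}$. Also $\int|V(it)|\,dt=e^{1/(8\delta^2)}=e^{4.5\mu^{2/3}}$. Dividing by $d_0$ completes the proof. $\square$

The coefficient $\pi^2$ in $Q$ is the largest one for which the phase has a stationary point on the line $\operatorname{Re}\zeta=\frac12$. This is where the constant $\pi^2/2$ comes from.

**Theorem 5.** *Let $\beta>0$, $\pi\sqrt\beta\le\eta\le1/2$ and $m\ge3$, and put $\mu=(1-\eta)\lfloor(1-\eta)(m-1)\rfloor\beta$. There is an estimator of the form (2), with $|a_k|\le2(1-\eta)^k$, such that*
$$b_m(\beta)\le15\log(1/\beta)\exp\Big(-\frac{\pi^2}2\mu+5\mu^{2/3}\Big).$$
*In particular, for every $\beta\le1/40$ there is a tame estimator with*
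$$\gamma(\beta)\ge\frac{\pi^2}2\big(1-\pi\sqrt\beta\big)^2\beta.$$

*Proof.* Let $n_1=\lceil\eta n\rceil$, $n_2=n-n_1$ and $\nu=(1-\eta)n_2$, so that $\mu=\nu\beta$. Take $(c_k)$ from Lemma 4. Consider independent flips of a coin with heads probability $s$, and an independent Poisson variable $T$ with mean $\nu$. Let $H$ be the number of heads among flips $n_1+1,\dots,n_1+T$. Then $H$ is Poisson with mean $\nu s$.

Define a statistic $Z$ of $T$ and the first $n$ flips as follows. If one of the first $n_1$ flips is heads, then $Z=0$. Otherwise, $Z=c_H$ when $T\le n_2$, and $Z=1$ when $T>n_2$.

Let $a_k$ be the conditional mean of $Z$ given $k$ heads among the first $n$ flips. This does not depend on $s$, and we have $a_0=1$ and $\phi(s)=\mathbb E[Z]$. Given $k$ heads, the probability that all of them avoid the first $n_1$ positions is at most $(1-n_1/n)^k$. Hence $|a_k|\le2(1-\eta)^k$.

The Chernoff bound gives $\Pr(T>n_2)\le e^{-\eta^2n_2/2}\le e^{-\pi^2\mu/2}$. For $s\ge\beta$ we have $\nu s\ge\mu$, so Lemma 4 yields
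$$|\phi(s)|\le|\mathbb E[c_H]|+3\Pr(T>n_2)\le5\exp\Big(-\frac{\pi^2}2\mu+5\mu^{2/3}\Big).$$
Apply Lemma 2. For the last claim, take $\eta=\pi\sqrt\beta$. $\square$

By Lemma 2, the estimators of Theorems 3 and 5 have range $O(\log m)$. Their mean squared error is $O(1/(m\beta(f)))$ once $(m-1)\beta(f)\ge\eta^{-2}$. For comparison, the variance bound in [4] for the aggregated estimator is of order $\log^2(1/\beta(f))/(m\beta(f))$.

## 5 Lower Bounds on the Bias

We now reverse the reduction of Sec. 4 and extract a polynomial from an arbitrary tame estimator. Let $W(z)=|z|+|1-z|$, and note that $W\ge1$.

**Lemma 6.** *Let $(L_m)$ be tame and let $\rho\in(0,1)$. There are polynomials $\phi_m$, and numbers $M_m'\ge1$ with $\log M_m'=o(m)$, such that*

*(i) $\phi_m(0)=\log(1/\rho)$;*

*(ii) $|\phi_m(z)|\le M_m'\,W(z)^{m+2}$ for all $z\in\mathbb C$;*

*(iii) $|\phi_m(x)|\le2b_m(\rho x)$ for all $x\in(0,1]$.*

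*Proof.* Let $u$ be a child of the highest label that has at least two children, and let $f$ always predict $u$. Take any $\mathcal D$ and form the family (1). Under $\mathcal D_x$ we have $\beta(f)=x$. Moreover, $p(\Lambda)=x$ with probability $x$, and $p(\Lambda)=1$ otherwise. The augmented risk is therefore
$$R(x)=(1-2x)\log(1/x).$$

The number $K$ of labels in $\tau(u)$ is sufficient for $x$, so
$$P(x)=\mathbb E_x[L_m]=\sum_{k=0}^me_k\binom mkx^k(1-x)^{m-k},\qquad e_k=\mathbb E[L_m\mid K=k].$$
Tameness gives $|e_k|\Pr_x(K=k)\le M_m$ for all $x\in(0,1)$. As $x\to k/m$, this probability tends to a limit of at least $1/(m+1)$. Hence $|e_k|\le(m+1)M_m$, and $|P(z)|\le(m+1)M_mW(z)^m$ on $\mathbb C$.

Define
$$\phi_m(z)=(1-2\rho z)P(z)-(1-2z)P(\rho z)+(1-2z)(1-2\rho z)\log(1/\rho).$$
Claim (i) is immediate. Claim (ii) holds with $M'_m=2(m+1)M_m+\log(1/\rho)$, because $|1-2z|\le W(z)$ and $W(\rho z)\le W(z)$. For (iii), note that the right-hand side above vanishes identically on $(0,1]$ if $P$ is replaced by $R$. At both $x$ and $\rho x$ we have $|P-R|\le b_m(\rho x)$, where the case $x=1$ follows by continuity. $\square$

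We use the Poisson–Jensen inequality for a half-plane [5]. If $\Psi$ is bounded and analytic on $\operatorname{Re}\zeta>0$, with boundary values $\Psi(it)$, then for every $r>0$,
$$\log|\Psi(r)|\le\int_{\mathbb R}\log|\Psi(it)|\,\frac{r\,dt}{\pi(t^2+r^2)}.\tag{4}$$

The function $t\operatorname{artanh}(1/t)=\sum_{j\ge0}t^{-2j}/(2j+1)$ decreases from $\infty$ to $1$ on $(1,\infty)$. For $\beta\in(0,1)$, let $t_\beta>1$ be the point at which it equals $\pi/(2\arcsin\sqrt\beta)$. Then $t_\beta\to1$ as $\beta\to0$.

**Theorem 7.** *For every $\beta\in(0,1)$, every tame estimator satisfies*
$$\gamma(\beta)\le\frac{\pi^2}2\,t_\beta\,\big(\arcsin\sqrt\beta\big)^2.$$
*The right-hand side is $(\pi^2/2+o(1))\beta$ as $\beta\to0$.*

*Proof.* The plan is to apply (4) to $\phi_m$ after a suitable change of variable. On $\operatorname{Re}\zeta>0$, define
$$g(\zeta)=\zeta\arctan\frac1\zeta=\frac{\zeta}{2i}\log\frac{\zeta+i}{\zeta-i}.$$
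This function is analytic and tends to $1$ at infinity. Its boundary values are
$$g(it)=\begin{cases}t\operatorname{artanh}t+i\pi t/2,&|t|<1,\\ t\operatorname{artanh}(1/t),&|t|>1.\end{cases}$$
Its imaginary part is bounded on the half-plane. Indeed, near $\pm i$ the only unbounded factor enters $\operatorname{Im}g$ through $\operatorname{Re}\zeta\cdot\log|\zeta\mp i|$, which is bounded there.

Fix $t_1>t_\beta$. For $\rho\in(\beta,1)$ and $r>0$, put
$$\vartheta=\arcsin\sqrt{\beta/\rho},\qquad c=g(r)\in(0,1),\qquad w(\zeta)=\vartheta\,\frac{g(\zeta)-c}{1-c}.$$
We have $c\to0$ as $r\to0$. By the definition of $t_\beta$, if $\rho$ is close to $1$ and $r$ is small, then $w(it)\in[\vartheta,\pi/2]$ for all $|t|\ge t_1$. Fix such $\rho$ and $r$.

Take $\phi_m$ from Lemma 6, and let $\Psi(\zeta)=\phi_m(\sin^2w(\zeta))$. Since $w(r)=0$, we have $\Psi(r)=\log(1/\rho)$. For every complex $w$,
$$W(\sin^2w)=|\sin w|^2+|\cos w|^2=\cosh(2\operatorname{Im}w)\le e^{2(\operatorname{Im}w)^2}.$$
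By (ii), $\Psi$ is bounded. We now bound its boundary values on three ranges of $t$.

- For $|t|<1$, we have $\operatorname{Im}w=\frac{\pi\vartheta t}{2(1-c)}$, so $\log|\Psi(it)|\le\log M_m'+(m+2)\frac{\pi^2\vartheta^2t^2}{2(1-c)^2}$.
- For $1<|t|<t_1$, the number $w$ is real, so $\log|\Psi(it)|\le\log M_m'$.
- For $|t|\ge t_1$, we have $\sin^2w\in[\beta/\rho,1]$. Since $b_m$ is nonincreasing, (iii) gives $|\Psi(it)|\le2b_m(\beta)$.

The two integrals that we need are
$$\int_{-1}^1\frac{r\,t^2\,dt}{\pi(t^2+r^2)}=\frac{2r(1-c)}\pi,\qquad\int_{|t|\ge t_1}\frac{r\,dt}{\pi(t^2+r^2)}=\frac2\pi\arctan\frac r{t_1}.$$
Substituting into (4) gives
$$\log\log\frac1\rho\ \le\ \log M_m'+(m+2)\frac{\pi\vartheta^2r}{1-c}+\frac2\pi\arctan\Big(\frac r{t_1}\Big)\log\big(2b_m(\beta)\big).$$
Divide by $m$ and let $m\to\infty$ to obtain
$$\gamma(\beta)\le\frac{\pi^2\vartheta^2}{2(1-c)}\cdot\frac r{\arctan(r/t_1)}.$$
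Finally, let $r\to0$, then $\rho\to1$, and then $t_1\downarrow t_\beta$. $\square$

Theorems 5 and 7 together establish the entry $\pi^2/2$ in Table 1. The estimator of Theorem 5 is tuned to $\beta$, and our last result shows that this cannot be avoided. Its proof follows the idea behind Carlson's theorem on entire functions [2]: fast decay along a ray must be paid for by growth along the opposite ray.

**Theorem 8.** *Every tame estimator satisfies $\liminf_{\beta\to0}\gamma(\beta)/\beta\le2$.*

*Proof.* Let $\phi$ be a polynomial of degree $d$ with $\phi(0)\ne0$, and let $r>0$. Apply Jensen's inequality on the unit circle to the polynomial $(1+\xi^2)^d\,\phi\big(2r\xi/(1+\xi^2)\big)$. The mean of $\log|1+\xi^2|$ over the circle is zero, so
$$\log|\phi(0)|\le\frac1{2\pi}\int_0^{2\pi}\log\Big|\phi\Big(\frac r{\cos\theta}\Big)\Big|\,d\theta=\int_r^\infty\log|\phi(x)\phi(-x)|\,\frac{r\,dx}{\pi x\sqrt{x^2-r^2}}.\tag{5}$$

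Suppose that $\gamma(\beta)\ge a\beta$ for all $\beta\le\beta_0$, where $a>2$ and $\beta_0<1$. Choose $\rho<1$ with $a\rho>2$, and take $\phi_m$ from Lemma 6. For $x>0$ we have $W(\pm x)\le1+2x$. Claims (ii) and (iii) then give
$$\limsup_{m\to\infty}\frac1m\log|\phi_m(x)\phi_m(-x)|\le\begin{cases}-(a\rho-2)x,&x\le\beta_0,\\2\log(1+2x),&x>\beta_0.\end{cases}$$

Apply (5) to $\phi_m$ with $r<\beta_0$, and divide by $m$. By (i), the left-hand side tends to $0$. By (ii), the integrands have a common integrable upper bound, so the reverse Fatou lemma applies. We obtain
$$(a\rho-2)\int_r^{\beta_0}\frac{dx}{\sqrt{x^2-r^2}}\ \le\ \int_{\beta_0}^\infty\frac{2\log(1+2x)}{x\sqrt{x^2-r^2}}\,dx.$$
As $r\to0$, the left-hand side diverges while the right-hand side stays bounded, a contradiction. $\square$

## 6 Discussion

The two exponential bounds of [4] look alike, but they leave different room for improvement. The failure exponent is already optimal unless $\beta$ is known. The bias exponent for rare labels can be nearly doubled without any side information, and multiplied by nearly $\pi^2/2$ when $\beta$ is known. In none of these cases can the dependence on $m\beta$ be improved by more than a constant factor. This supports the suggestion in [4] that learning algorithms should be discouraged from predicting very rare labels.

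The same proofs give the same four constants for estimating $\log p$ from flips of a coin with heads probability at least $\beta$. The only change in Sec. 5 is to drop the factors $1-2z$ and $1-2\rho z$. The results therefore also apply to a single simulated log-likelihood in the setting of [15].

Some restriction on the size of an estimator is necessary in Sec. 5. If $\phi$ in Lemma 2 is the Chebyshev polynomial of $[\beta,1]$, normalized at $0$, then the bias exponent is at least $2\sqrt\beta$. Theorem 7 shows that this estimator is not tame when $\beta$ is small. Our definition of tameness applies to all pairs, including those with $\beta(f)<\beta$. We do not know the optimal constant when the variance is controlled only on pairs with $\beta(f)\ge\beta$. Finally, Theorems 5 and 7 match only in the limit $\beta\to0$, and the exact bias exponent for a fixed $\beta$ remains open.

## References

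[1] L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30:80–101, 1959.

[4] O. Dekel. Distribution-calibrated hierarchical classification. In *Advances in Neural Information Processing Systems 22*, pages 450–458, 2009.

[5] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[6] P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.

[7] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17:301–315, 2011.

[8] L. Mendo. Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705, 2024.

[9] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *IEEE Symposium on Foundations of Computer Science*, 2013.

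[10] S. Montgomery-Smith and T. Schürmann. Unbiased estimators for entropy and class number. arXiv:1410.5002.

[11] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115, 2005.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Conference on Learning Theory*, 2017.

[13] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043, 2015.

[14] T. Schürmann. Bias analysis in entropy estimation. *Journal of Physics A*, 37:L295–L301, 2004.

[15] B. van Opheusden, L. Acerbi, and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology*, 16(12), 2020.

[16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

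[17] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47:857–883, 2019.
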